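# Stochastic Bounded Confidence Opinion Dynamics: How Much Inverse-Square Influence Holds a Network Together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic bounded confidence dynamics, noise pushes opinions apart, and neighbors compromise with a probability $G(x)$ that decays in their opinion difference $x$. Two agents are known to pass from stable to unstable as the decay exponent crosses 2. We ask how much influence a whole network needs at this critical exponent, and where it should be placed. We assume mutual influence on a finite connected graph, i.i.d. noise of finite variance $\sigma^2$, and mild regularity. If one link is activated per time slot and $G(x)=B/(c+x^2)$, then some choice of activation probabilities stabilizes $n$ agents if and only if $B>2\sigma^2(n-1)$, whatever the graph. The positive activation probabilities that reach this threshold are exactly the normalized edge marginals of random spanning trees. We extend this to tightly knit groups joined by inverse-square links. We also show that stability is not monotone in influence. On a path of four agents, raising one influence function turns a stable dynamics into one whose mean squared disagreement grows linearly in time.

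## I. Introduction

People change their minds partly on their own and partly by listening to one another. The first effect spreads opinions out and the second draws them together. Models of opinion dynamics let us ask how much listening is needed to keep disagreement bounded.

In linear models [1], agents average with their neighbors on a social graph. In bounded confidence models [2], they average only with agents who already hold similar views. The stochastic bounded confidence (SBC) dynamics of Baccelli, Chatterjee and Vishwanath [3] combines the two and adds noise. Neighbors at opinion distance $x$ compromise with probability $G(x)$, and the dynamics is called stable if opinion differences converge in law.

As recounted in [4], two agents are stable if $G(x)\gtrsim x^{-(2-\delta)}$ and are not stable if $G(x)\lesssim x^{-(2+\delta)}$, for some $\delta>0$. These results, and stability conditions on graphs, are due to [3]. In the first regime, Sushmitha Shree, Kishore, Chatterjee and Jagannathan [4] obtained finite-time tail bounds for two agents. Bounds for bistar graphs followed in [5].

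At $\delta=0$, constants matter. The two-agent difference is a random walk with position-dependent resetting. For its Brownian analogue, the critical constant was found by Pinsky [6] for mean hitting times and by Keidar and Reuveni [7] for steady states. With more agents, a compromise no longer resets the system, and closing one gap can open others. To our knowledge, the critical case has not been studied on networks.

We determine the least total influence that stabilizes a network, and all strictly positive allocations that reach this threshold. The results assume mutual influence, identically distributed noise of finite variance, and the regularity stated in Sec. II. Each link must either have a finite limit of $x^2G(x)$ or decay more slowly than $1/x$. The answer is given by the spanning tree polytope. We then show that more influence can destroy stability.

Related phenomena occur in other models. Graph arboricity governs a critical temperature of logarithmic gases [8], where an explicit Gibbs measure is available. Adding edge weight can increase polarization in a linear opinion model [9], and multiclass queueing networks can have non-monotone stability regions [10].

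Sec. II describes the model and Sec. III states the results. Sec. IV outlines the proofs, starting with an energy balance in Sec. IV-A and extending it to a drift criterion in Sec. IV-B. The Appendix contains the full proofs.

## II. Stochastic Bounded Confidence Opinion Dynamics

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $n\ge2$ agents with real opinions $X_u(t)$. At each time, a random matching of $\mathcal G$ is drawn from a fixed law, independently of the past. It contains the link $e$ with probability $p_e>0$. Each link $e=(u,v)$ of the matching *fires*, independently, with probability $G_e(|X_u(t)-X_v(t)|)$. If it fires, then

$$X_i(t+1)=\frac{X_u(t)+X_v(t)}2+\xi_i(t),\qquad i\in\{u,v\}.$$

Every other agent updates as $X_i(t+1)=X_i(t)+\xi_i(t)$. We assume the following throughout.

**(A1)** The noise is i.i.d. over agents and time, with mean zero and finite variance $\sigma^2$. It has a density that is bounded below by a positive constant near zero.

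**(A2)** Each $G_e:[0,\infty)\to[0,1)$ is continuous and non-increasing.

Since only differences matter, we subtract the average opinion and regard $X(t)$ as a Markov chain on $H=\{x:\sum_ux_u=0\}$.

This chain is Feller, and its transition laws have densities. At every state there is a positive probability that no link fires, so the chain is Lebesgue-irreducible and aperiodic. If an invariant probability $\pi$ exists, it is therefore unique, equivalent to Lebesgue measure, and the total variation limit from every initial state [11, Theorem 1 and Corollary 1]. Thus the dynamics is *stable* exactly when $\pi$ exists.

A connected set of agents is called stable if its dynamics is stable after all links leaving it are deleted, with the remaining $p_e$ unchanged.

## III. Main Results and Discussion

**Definition 1 (Spanning tree polytope).** For a connected multigraph on $k$ vertices, $\mathcal T$ is the convex hull of the indicator vectors of its spanning trees.

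Equivalently, $\mathcal T$ is the set of edge marginals of random spanning trees. By Edmonds' theorem [12], a nonnegative vector lies in $\mathcal T$ exactly when its total weight is $k-1$ and its weight inside every nonempty vertex set $S$ is at most $|S|-1$.

We begin with the simplest form of the main result.

**Proposition 1.** *Suppose exactly one link is activated in each time slot, and every link has influence function $B/(c+x^2)$ with $c>B>0$. Let $B_*=2\sigma^2(n-1)$.*

1. *If $B\le B_*$, the dynamics is not stable.*
2. *If $(n-1)p\in\mathcal T$, it is stable for every $B>B_*$.*
3. *If $(n-1)p\notin\mathcal T$, there is $\epsilon>0$ such that it is not stable for any $B<B_*+\epsilon$.*

Uniform activation is therefore optimal on trees and on edge-transitive graphs. In particular, a path, a star and a clique on $n$ agents have the same threshold. Uniform activation is not optimal on any graph that has both a cycle and a cut edge.

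On every graph, it is optimal to take $p_e$ proportional to the effective resistance of $e$. Indeed, by Kirchhoff's formula this resistance is the probability that a uniform spanning tree contains $e$ [13].

The general result allows different influence functions on different links, and it allows groups of agents that are bound together strongly.

**Definition 2 (Groups, ties and weights).** A link is *firm* if $xG_e(x)\to\infty$, and *weak* if $x^2G_e(x)\to B_e\in[0,\infty)$. The *groups* are the connected components of the graph of firm links, including single agents. A *tie* is a weak link between two different groups. If these groups have $m$ and $m'$ members, the tie has *weight*

$$\lambda_e=\frac{p_eB_e}{\sigma^2}\Big(1-\frac1{4m}-\frac1{4m'}\Big).$$

**(A3)** Every link is firm or weak, and there are $k\ge2$ groups.

Let $\Lambda$ be the total weight, and let $\lambda(S)$ be the weight inside a set $S$ of groups. For a partition $\Pi$ of the groups into $|\Pi|$ blocks, let $\partial\Pi$ be the set of ties between different blocks. From now on, $\mathcal T$ refers to the multigraph of groups and ties.

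**Theorem 1.** *Assume (A1)–(A3).*

*(a) If $\lambda(\partial\Pi)>|\Pi|-1$ for every partition with at least two blocks, the dynamics is stable.*

*(b) If $\Lambda<k-1$, the dynamics is not stable.*

*(c) Fix the graph and its groups, and let $\lambda^*$ have positive entries and total $k-1$. If $\lambda^*\in\mathcal T$, every dynamics with $\lambda_e>\lambda^*_e$ on all ties is stable. If $\lambda^*\notin\mathcal T$, there is a neighborhood of $\lambda^*$ that contains the weights of no stable dynamics.*

The condition in (a) is that of Tutte and Nash-Williams [14], [15]. It says that spanning trees of total weight greater than one can be packed fractionally into $\lambda$.

Stability can thus be purely collective. Take a clique of $n\ge3$ single agents with equal weights between $2/n$ and $2/(n-1)$. The whole society is stable, although no proper subset of two or more agents is.

The theorem also quantifies the suggestion in [4] that two agents may stand for two opposing groups. For $k=2$ the threshold is $\Lambda=1$. Two individuals need $p_eB_e$ to exceed $2\sigma^2$, whereas for two large groups the threshold for $\sum_ep_eB_e$ tends to $\sigma^2$.

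Below the threshold, the missing weight controls how fast opinions drift apart. Let $Z(t)=\sum_am_a\bar X_a(t)^2$, where group $a$ has $m_a$ members and centered mean opinion $\bar X_a(t)$.

**Theorem 2.** *Assume (A1)–(A3) and $X(0)=0$. As $t\to\infty$,*

$$k-1-\Lambda-o(1)\le\frac{\mathbb EZ(t)}{\sigma^2t}\le\max_\Pi\big(|\Pi|-1-\lambda(\partial\Pi)\big)+o(1),$$

*where the maximum includes the one-block partition. If $\lambda(S)\le|S|-1$ for every nonempty $S$, the two bounds agree.*

One might expect that increasing an influence function can only help stability. This is false.

**Theorem 3.** *Consider the path $1$–$2$–$3$–$4$, with any matching law as in Sec. II and any noise satisfying (A1). There are $B,B'>0$ such that the dynamics with*

$$G_{12}\equiv\frac12,\qquad G_{23}(x)=\frac B{2B+x^2},\qquad G_{34}(x)=\frac{B'}{2B'+x^2}$$

*is stable, while the dynamics obtained by raising $G_{34}$ to the constant $1/2$ is not. In the latter, started from consensus, the mean squared difference between the averages of $\{1,2\}$ and $\{3,4\}$ grows linearly in $t$.*

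Intuitively, agent 3 acts as a go-between. After a compromise with agent 2, it sits halfway between the two camps, where a further compromise is more likely. A very persuasive agent 4 calls it back before that can happen.

## IV. Proof Outline

We rescale opinions so that $\sigma=1$. Write $g_e(x)=x_u-x_v$ for the gap on $e=(u,v)$. Let $Q(x)=|x|^2$, and let $D\Phi(x)=\mathbb E_x\Phi(X(1))-\Phi(x)$ be the drift of a function $\Phi$. The letter $C$ denotes constants that may change from line to line.

### A. An Energy Balance: The First Step

A firing lowers $Q$ by $g_e^2/2$, and the noise raises it by $n-1$ on average. Hence

$$DQ=n-1-d,\qquad d(x):=\frac12\sum_{e\in\mathcal E}p_eG_e(|g_e|)g_e^2.\tag{1}$$

We call $d$ the dissipation. At the critical exponent, $Q$ need not be integrable in equilibrium. Its drift nevertheless averages to zero.

**Lemma 1.** *If $\pi$ is an invariant probability, then $\pi(d)=n-1$. Moreover, if $|\Phi|\le C(1+Q)$ and $D\Phi\ge-C(1+d)$, then $D\Phi$ is $\pi$-integrable and $\pi(D\Phi)=0$.*

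The first statement parallels Foster's theorem that the effective resistances of the edges sum to $n-1$ [13]. It also explains why partitions appear. Suppose that society splits into $j$ distant clusters, each in equilibrium. The clusters dissipate $n-j$ in total. This leaves at most $j-1$ for the links between them. Making this precise gives a sufficient condition that does not need (A3).

**Proposition 2.** *Assume only (A1) and (A2), and put $\underline\lambda_e=\liminf_{x\to\infty}p_ex^2G_e(x)/(2\sigma^2)\in[0,\infty]$. If $\underline\lambda(\partial\Pi)>|\Pi|-1$ for every partition of the agents into at least two blocks, the dynamics is stable.*

### B. Extending to Other Test Functions

Assume (A3). Let $P$ be the orthogonal projection of $H$ onto the space $H_0$ of vectors that are constant on groups. For a tie $e=(u,v)$ and $y\in H_0$, put

$$b_e=p_eB_e,\qquad v_e=P(\mathbf e_u-\mathbf e_v),\qquad J_ey=y-\tfrac12g_e(y)v_e.$$

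The map $J_e$ describes the effect of a firing on the group means. We have $g_e(y)=\langle y,v_e\rangle$, $|v_e|^2=1/m+1/m'$ and $\lambda_e=b_e(1-|v_e|^2/4)$.

Call $F:H_0\to\mathbb R$ *admissible* if it is $C^2$ away from the origin, satisfies $F(ry)=r^2F(y)$ for $r\ge0$, and

$$\langle\nabla F,v_e\rangle=0\ \text{ on }\{g_e=0\},\quad\text{for every tie }e.\tag{2}$$

Condition (2) prevents the frequent firings at small gaps from producing a large drift.

For a partition $\Pi$ with connected blocks, let $H_\Pi\subset H_0$ be the space of vectors that are constant on blocks, and let $\Delta_\Pi$ be its Laplacian. On $H_\Pi\setminus\{0\}$, define

$$\mathcal L_\Pi F=\frac12\Delta_\Pi F+\sum_{e\in\partial\Pi}b_e\Gamma_eF,\qquad\Gamma_eF(y)=\frac{F(J_ey)-F(y)}{g_e(y)^2}.$$

The quotients extend continuously across $\{g_e=0\}$ (Claim 1 below), so $\mathcal L_\Pi F$ is continuous and constant along rays. We write $\mathcal L$ for the operator of the partition into single groups. For $F=Q$,

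$$\mathcal L_\Pi Q=|\Pi|-1-\lambda(\partial\Pi)=k-1-\Lambda+\sum_{S\in\Pi}\big(\lambda(S)-|S|+1\big).\tag{3}$$

Call $\Pi$ *viable* if it has at least two blocks and each block is connected and stable. Let $\nu_{x,T}=T^{-1}\sum_{t<T}\mathbb P_x(X(t)\in\cdot)$. The next lemma averages over the internal state of the blocks, in the spirit of the method of induced chains [16].

**Lemma 2.** *Let $\nu_j=\nu_{x_j,T_j}$, where $T_j\to\infty$ and $\sup_j\nu_j(d)<\infty$. There are a subsequence and a measure $\mu$ of mass at most one on pairs $(\Pi,\theta)$, with $\Pi$ viable and $\theta$ a unit vector of $H_\Pi$, such that for every admissible $F$,*

$$\nu_j\big(D(F\circ P)\big)\to\int\mathcal L_\Pi F(\theta)\,d\mu.$$

*The mass is one if the dynamics is not stable, or if $\nu_j$ tends to zero on all bounded sets.*

This leads to a criterion for both stability and instability.

**Theorem 4.** *Assume (A1)–(A3), and let $F$ be admissible.*

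*(i) If $F\ge0$ and $\mathcal L_\Pi F<0$ on $H_\Pi\setminus\{0\}$ for every viable $\Pi$, the dynamics is stable.*

*(ii) If $F$ is positive somewhere and $\mathcal L_\Pi F>0$ on $H_\Pi\setminus\{0\}$ for every viable $\Pi$, the dynamics is not stable.*

Parts (a) and (b) of Theorem 1, and Theorem 2, use $F=Q$. Theorem 3 uses an explicit perturbation of $Q$. For Theorem 1(c), the idea is that an overweighted set of groups sometimes collapses, and its surplus weight is then wasted. The following lemma supplies a perturbation that detects this waste.

**Lemma 3.** *Suppose that all ties have positive weight, and that some connected proper subset $S$ of the groups has $\lambda(S)>|S|-1$. Then some admissible $h$ satisfies $\mathcal Lh>0$ on $H_0\setminus\{0\}$.*

## V. Concluding Remarks

For mutual influence with firm and weak links, the threshold total weight for holding $k$ groups together is $k-1$. Among positive allocations, exactly those in the spanning tree polytope reach it.

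We have not determined the whole stability region. The stable example in Theorem 3 has a cut of weight less than $5/6$, so the condition of Theorem 1(a) is not necessary. Theorem 3 also rules out any exact criterion that is monotone in the influence functions. We do not know whether every cut of a stable network must carry a weight bounded below by a universal positive constant.

## Appendix

### A. Preliminary Facts

Let $\rho(x)=|x-Px|$. It is at most $C$ times the sum of the absolute gaps on firm links. By the definition of a firm link, for every $\eta>0$,

$$\rho\le\eta d+C_\eta.\tag{4}$$

If two ties $e,f$ meet a common group, then $\langle v_e,v_f\rangle\ne0$.

For a connected set $S$ of groups, let $W_S$ be the span of the $v_e$ with $e$ inside $S$. It has dimension $|S|-1$. Let $Q_S$ be the squared norm of the projection onto $W_S$. If $\Pi$ has connected blocks, then $H_0=H_\Pi\oplus\bigoplus_{S\in\Pi}W_S$, and this sum is orthogonal.

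**Claim 1.** *Let $F$ be admissible. Then $\nabla F$ is Lipschitz, $|\langle\nabla F,v_e\rangle|\le C|g_e|$, and $\Gamma_eF$ extends continuously to $H_0\setminus\{0\}$. If $\Pi$ has connected blocks and $y\in H_\Pi\setminus\{0\}$, then $\nabla F(y)\in H_\Pi$. The Hessian at $y$ acts on each $W_S$ as a bounded scalar $2c^F_S(y)$, and*

$$\mathcal L_\Pi F=\mathcal LF+\sum_{S\in\Pi}c_S^F\big(\lambda(S)-|S|+1\big).\tag{5}$$

*Proof.* The Hessian is bounded by homogeneity. Together with (2), this gives the statements about $\nabla F$.

Let $\hat v=v_e/|v_e|$, and write $y=y_0+s\hat v$ with $g_e(y_0)=0$ and $y_0\neq0$. By (2),

$$F(y)-F(y_0)=s^2\int_0^1(1-r)\,\partial^2_{\hat v}F(y_0+rs\hat v)\,dr.$$

The map $J_e$ multiplies $s$ by $1-|v_e|^2/2$, and $g_e=s|v_e|$. Hence $\Gamma_eF$ extends continuously, with $b_e\Gamma_eF=-\frac12\lambda_e\partial_{\hat v}^2F$ on $\{g_e=0\}$.

Differentiating (2) along $\{g_e=0\}$ shows that $v_e$ is an eigenvector of the Hessian there. Non-orthogonal eigenvectors of a symmetric matrix have the same eigenvalue. As $S$ is connected, the Hessian is therefore a scalar on $W_S$. In $\mathcal LF$, the Laplacian along $W_S$ contributes $(|S|-1)c_S^F$, and the ties inside $S$ contribute $-\lambda(S)c_S^F$. This proves (5). ∎

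### B. Proof of Theorem 1 and Proposition 1

Part (a) follows from (3) and Theorem 4(i).

For (b), we show by induction on $k$ that stability implies $\Lambda\ge k-1$. This is trivial for one group. By the induction hypothesis, each block $S$ of a viable partition has $\lambda(S)\ge|S|-1$. Then (3) gives

$$\mathcal L_\Pi Q\ge k-1-\Lambda\quad\text{for every viable }\Pi.\tag{6}$$

If $\Lambda<k-1$, Theorem 4(ii) shows that the dynamics is not stable.

For (c), note that every spanning tree has at least $|\Pi|-1$ edges in $\partial\Pi$. The case $\lambda^*\in\mathcal T$ therefore follows from (a).

If $\lambda^*\notin\mathcal T$, some proper subset $S$ has $\lambda^*(S)>|S|-1$. Passing to a component, we may take $S$ connected. Let $h$ be given by Lemma 3 for the weights $\lambda^*$, and put $F=Q+\eta h$. Choose $\eta>0$ so small that $F$ is positive away from the origin and all the coefficients $1+\eta c^h_{S'}$ are positive.

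At $\lambda^*$ we have $\mathcal LQ=0$, so $\mathcal LF>0$. By (5), $\mathcal L_\Pi F>0$ for every partition whose blocks $S'$ are connected and satisfy $\lambda^*(S')\ge|S'|-1$. By compactness of the unit spheres, these inequalities persist for $\lambda$ near $\lambda^*$. For $\lambda$ close enough, (b) shows that every viable partition is of this kind. Theorem 4(ii) completes the proof.

In Proposition 1, the groups are single agents and $\lambda=(B/B_*)(n-1)p$. If $B\le B_*$, then $d<n-1$ everywhere, so Lemma 1 excludes stability. The other two statements then follow from (c). ∎

### C. Proof of Theorem 2

By (1), $0\le\mathbb E_0Q(X(T))=T(n-1-\nu_{0,T}(d))$. Hence

$$\nu_{0,T}(d)\le n-1.\tag{7}$$

Also, $\mathbb EZ(T)/T=\nu_{0,T}(D(Q\circ P))$. By Lemma 2, every sequence of times tending to infinity has a subsequence along which this converges to $\int\mathcal L_\Pi Q\,d\mu$.

The upper bound follows from (3), since the maximum is nonnegative. The lower bound is trivial unless $\Lambda<k-1$. In that case $\mu$ has mass one by Theorem 1(b), and (6) applies. The last statement follows from (3). ∎

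### D. Proof of Theorem 3

Put $b=p_{23}B$ and $2L=p_{34}B'$. When $G_{34}\equiv1/2$, there are two groups of size two, joined by a tie of weight $3b/4$. Here $Z(t)$ is the squared difference of their averages. If $b<4/3$, Theorems 1 and 2 show that this dynamics is not stable and that $\mathbb EZ(t)/t\to1-3b/4$.

It remains to find $b<4/3$ and $L$ for which the original dynamics is stable. Its groups are $A=\{1,2\}$, $\{3\}$ and $\{4\}$, and its ties have weights $5b/8$ and $L$. On $H_0$, use the coordinates $g=y_3-y_2$ and $a=y_4-y_3$. Then

$$Q=\frac{a^2}2+\Big(g+\frac a2\Big)^2,\quad J_{23}(g,a)=\Big(\frac g4,\,a+\frac g2\Big),\quad J_{34}(g,a)=\Big(g+\frac a2,\,0\Big).$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(0,\infty)$ such that

$$\chi(s)=1\iff s=2,\qquad\chi''(2)=0,\qquad\chi(10)=\tfrac45.$$

Read $\chi(a/g)$ as zero when $g=0$, and define

$$h=\tfrac12a^2\chi(a/g),\qquad F=Q-\Big(1+\frac1{8L}\Big)h.$$

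Away from the origin, $h$ vanishes near both lines $a=0$ and $g=0$, so $F$ is admissible. Where $h\ne0$ we have $Q\ge3a^2/4$, so $F\ge0$ for $L\ge1$. We first take $b=4/3$ and check all three partitions that could be viable.

*Blocks $\{A,3\}$ and $\{4\}$.* Here $g=0$ and $\mathcal L_\Pi h=0$. So $\mathcal L_\Pi F=1-L$, which is negative for $L>1$.

*Blocks $\{A\}$ and $\{3,4\}$.* Here $a=0$. We have $\mathcal L_\Pi Q=1/6$ and $\mathcal L_\Pi h=b\,h(1/4,1/2)=1/6$. So $\mathcal L_\Pi F=-1/(48L)<0$.

*Three blocks.* Put $U=\frac12\Delta h+b\Gamma_{23}h$. This function is continuous on the unit circle and does not depend on $L$. Since $\Gamma_{34}h=-\chi/2$ and $\mathcal LQ=7/6-L$,

$$\mathcal LF=\Big(\frac76-U+\frac\chi8\Big)-L(1-\chi)-\frac U{8L}.\tag{8}$$

We have $\chi=1$ only on the line through $(g,a)=(1,2)$. On that line, $\frac12\Delta h=\frac12\Delta(a^2/2)=1$ and

$$\Gamma_{23}h=h(1/4,5/2)-h(1,2)=\tfrac52-2=\tfrac12.$$

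Thus $U=5/3$ there, and the first bracket in (8) equals $-3/8$. The bracket is therefore below $-1/4$ on a neighborhood of the two points where this line meets the unit circle. On the rest of the circle, $1-\chi$ is bounded below by a positive constant. Hence $\mathcal LF<0$ everywhere once $L$ is large.

Fix such an $L$ and the corresponding $F$. All three inequalities are strict on compact sets, so they persist for some $b<4/3$. Theorem 4(i) gives stability. ∎

### E. Proof of Theorem 4

(i) Suppose the dynamics is not stable. By (7) and Lemma 2, along a subsequence,

$$0\le\frac{\mathbb E_0F(PX(T))}T\to\int\mathcal L_\Pi F\,d\mu<0,$$

which is a contradiction.

(ii) By compactness, there is $\gamma>0$ with $\mathcal L_\Pi F\ge\gamma$ for all viable $\Pi$. Let $\Phi=F\circ P-\epsilon Q$, where $0<\epsilon<\gamma/n$ is so small that $\Phi$ is positive somewhere. By homogeneity, $\Phi$ is unbounded above. By (1), (4) and the bound (11) in Appendix G,

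$$D\Phi\ge\epsilon d/2-C.\tag{9}$$

We claim that there are $T$ and $R$ such that

$$\mathbb E_x\Phi(X(T))>\Phi(x)\quad\text{whenever }|x|\ge R.\tag{10}$$

Otherwise, for every $T$ there are arbitrarily large $x$ with $\nu_{x,T}(D\Phi)\le0$. By (9), these points satisfy $\nu_{x,T}(d)\le2C/\epsilon$, and hence $d(x)\le2CT/\epsilon$. For fixed $T$, their firm gaps are thus bounded. So they accumulate at a point of the set $\Omega\setminus H$ defined in Appendix G.

The extended chain constructed there is Feller on $\Omega$ and never moves from $\Omega\setminus H$ into $H$. We can therefore choose one of these points, $x_T$, with $\nu_{x_T,T}(\{|x|\le T\})\le1/T$. Lemma 2 now applies with $\mu$ of mass one. Since $DQ\le n-1$, it gives, along a subsequence,

$$\liminf\nu_{x_T,T}(D\Phi)\ge\gamma-\epsilon(n-1)>0.$$

This contradiction proves (10).

Suppose that an invariant probability $\pi$ exists. Take $K>\max_{|x|\le R}\Phi$ and put $\Psi=(\Phi-K)_+$. Jensen's inequality and (9) give $D\Psi\ge-C$. By Lemma 1, the function

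$$\mathbb E_x\Psi(X(T))-\Psi(x)=\sum_{t<T}\mathbb E_xD\Psi(X(t))$$

has $\pi$-mean zero. But it is nonnegative where $\Phi\le K$. By (10) and Jensen's inequality, it is positive on the nonempty open set $\{\Phi>K\}$. This set has positive $\pi$-measure, which is a contradiction. ∎

### F. Proof of Lemma 1

We use a standard truncation argument.

**Claim 2.** *If $0\le\Psi\le C(1+Q)$ and $\pi((D\Psi)_+)<\infty$, then $D\Psi$ is integrable and $\pi(D\Psi)\ge0$.*

*Proof.* By invariance and Jensen's inequality,

$$0=\pi\big(D(\Psi\wedge N)\big)\le\pi\big((\Psi+D\Psi)\wedge N-\Psi\wedge N\big).$$

The last integrand is at most $(D\Psi)_+$ and tends to $D\Psi$ as $N\to\infty$. Fatou's lemma gives the claim. ∎

Taking $\Psi=Q$ gives $\pi(d)\le n-1$. To obtain equality, let $X(0)$ have law $\pi$. Let $X'$ be the state after the firings, let $\xi$ be the centered noise vector, and put $q_i=Q(X(i))$. Then $q_1-q_0=M+Y$, where

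$$M=2\langle X',\xi\rangle,\qquad Y=|\xi|^2-\big(q_0-Q(X')\big).$$

Here $Y$ is integrable with mean $n-1-\pi(d)$, and $M^2\le4q_0|\xi|^2$.

Let $\psi_N(s)=Ns/(N+s)$ for $s\ge0$, and $\psi_N(s)=s$ for $s<0$. This function is 1-Lipschitz, and $|\psi_N''(s)|\le2/s$ for $s>0$. Treating the cases $|M|\le q_0/2$ and $|M|>q_0/2$ separately gives

$$|\psi_N(q_1)-\psi_N(q_0)-\psi_N'(q_0)M|\le|Y|+4M^2/q_0\le|Y|+16|\xi|^2.$$

The expression inside the left absolute value has mean zero, by invariance and because $\xi$ is centered and independent of $(X(0),X')$. It tends to $Y$ as $N\to\infty$. Dominated convergence gives $\mathbb EY=0$, so $\pi(d)=n-1$ and $\pi(DQ)=0$.

For general $\Phi$, apply Claim 2 to $C(1+Q)-\Phi$. This shows that $D\Phi$ is integrable and $\pi(D\Phi)\le0$. Then apply it to $C(1+Q)+\Phi$ to get the reverse inequality. ∎

### G. Proof of Lemma 2 and Proposition 2

*Step 1: The limit is invariant.* Embed $H$ in a compact metrizable space by

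$$x\mapsto\Big((g_e(x))_{e\in\mathcal E},\ \frac{Px}{1+|Px|}\Big)\in[-\infty,\infty]^{\mathcal E}\times\{y\in H_0:|y|\le1\},$$

and let $\bar H$ be the closure of the image. Pass to a subsequence with $\nu_j\to\nu$ weakly on $\bar H$. By (4), $\rho$ is uniformly integrable under the $\nu_j$. So $\nu$ is carried by the open set $\Omega\subset\bar H$ on which all firm gaps are finite.

At a point $\omega\in\Omega\setminus H$, the links with finite gaps split the groups into a partition $\Pi$ with at least two connected blocks. All gaps inside a block $S$ are finite, and they determine its centered state $\omega_S$. The last coordinate of $\omega$ is a unit vector $\theta\in H_\Pi$.

Extend the chain to such points as follows. The ties in $\partial\Pi$ never fire, the infinite gaps and $\theta$ stay fixed, and each block follows its own dynamics. All $G_e$ are continuous, and they vanish at infinity for $e\in\partial\Pi$. The extended chain is therefore Feller on $\Omega$. For $f\in C(\bar H)$ we have $|\nu_j(Df)|\le2\|f\|_\infty/T_j$, so $\nu$ is invariant.

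Membership in $H$ is conserved, and so is $(\Pi,\theta)$ outside $H$. This has two consequences.

- If $\nu(H)>0$, the dynamics is stable and $\nu|_H=\nu(H)\pi$.
- Fix $\Pi$, and condition also on any event of positive measure determined by $\theta$. Then each $\omega_S$ has an invariant law for the dynamics on $S$. Thus $\Pi$ is almost surely viable. By uniqueness of that law, $\omega_S$ is independent of $\theta$ given $\Pi$.

Let $\mu$ be the law of $(\Pi,\theta)$ under $\nu$ restricted to $\Omega\setminus H$. Its mass is $1-\nu(H)$, which equals one in both cases listed in the lemma.

*Step 2: The drift extends to $\Omega$.* Let $I_e$ indicate that the tie $e$ fires. Only ties and noise change $y=Px$, and one step takes it to

$$y+\sum_ez_e+P\xi,\qquad z_e=-\tfrac12I_eg_e(x)v_e.$$

For ties, $G_e(|g|)\le C/(1+g^2)$ and $|g_e(x)-g_e(y)|\le2\rho(x)$. Taylor's formula and Claim 1 give

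$$|D(F\circ P)(x)|\le C+C\sum_{\text{ties}}G_e(|g_e(x)|)\,|g_e(x)|\big(|g_e(x)|+\rho(x)\big)\le C\big(1+\rho(x)\big).\tag{11}$$

This drift is continuous on $H$. We show that, as $x\to\omega\in\Omega\setminus H$,

$$D(F\circ P)(x)\to\mathcal L_\Pi F(\theta)+\sum_{S\in\Pi}c_S^F(\theta)\,D_SQ_S(\omega_S),\tag{12}$$

where $D_S$ is the drift operator of the dynamics on $S$.

Let $\tilde y$ be the updated point with the terms $z_e$, $e\in\partial\Pi$, omitted. Let $y_0$ be the projection of $y$ onto $H_\Pi$. As $x\to\omega$, both $\rho(x)$ and $|y-y_0|$ stay bounded, and $|\tilde y-y|\le C(1+|\xi|)$.

Expand $F(\tilde y)$ and $F(y)$ to second order at $y_0$. Since $\nabla F(y_0)\in H_\Pi$, the linear terms involve only the noise and have mean zero. At bounded distance from $y_0$, the Hessian converges to its value at $\theta$. Dominated convergence and Claim 1 therefore give

$$\mathbb EF(\tilde y)-F(y)\to\tfrac12\Delta_\Pi F(\theta)+\sum_Sc_S^F(\theta)\,D_SQ_S(\omega_S).$$

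Now restore the ties in $\partial\Pi$. Since $\nabla F$ is Lipschitz,

$$F\Big(\tilde y+\sum_ez_e\Big)-F(\tilde y)=\sum_e\big[F(\tilde y+z_e)-F(\tilde y)\big]+O\Big(\sum_{e\ne f}|z_e||z_f|\Big),$$

where all sums run over $\partial\Pi$. We have $\mathbb E[I_eI_f]\le G_eG_f$, so the error has mean $O(\sum_{e\ne f}|g_eg_f|^{-1})\to0$.

On the event $I_e=1$,

$$F(\tilde y+z_e)-F(\tilde y)=F(J_ey)-F(y)+O\big(|g_e(x)|(1+|\xi|)\big).$$

Here we first replaced $\tilde y$ by $y$, using the Lipschitz bound on $\nabla F$. We then replaced $g_e(x)$ by $g_e(y)$, using $|\langle\nabla F,v_e\rangle|\le C|g_e|$. The mean contribution of $e$ is thus

$$p_eG_e(|g_e(x)|)\,g_e(y)^2\,\Gamma_eF(y)+O(1/|g_e(x)|)\to b_e\Gamma_eF(\theta).$$

This proves (12).

*Step 3: Integration.* By (11) and uniform integrability, $\nu_j(D(F\circ P))$ converges to the $\nu$-integral of the extended drift. By (4) and (11), Lemma 1 applies to $F\circ P$, so the integral over $H$ vanishes. The same argument, applied to $Q_S$ in the dynamics on $S$, shows that $D_SQ_S(\omega_S)$ has conditional mean zero given $(\Pi,\theta)$. Only $\int\mathcal L_\Pi F\,d\mu$ remains. This proves Lemma 2. ∎

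For Proposition 2, let $\nu$ be a limit point of $\nu_{0,T}$, using only the gap coordinates. The bound (7) does not use (A3). It shows that links with $\underline\lambda_e=\infty$ have finite gaps $\nu$-almost surely. On all other links, $G_e$ vanishes at infinity by monotonicity. The argument of Step 1 therefore applies, and each block of agents is in equilibrium. By (7), lower semicontinuity and Lemma 1,

$$n-1\ge\int\big(n-|\Pi|+\underline\lambda(\partial\Pi)\big)\,d\nu,$$

where $\Pi$ has one block on $H$. The integrand equals $n-1$ on $H$ and exceeds $n-1$ elsewhere. Hence $\nu(H)=1$, and the dynamics is stable. ∎

### H. Proof of Lemma 3

Suppose that no such $h$ exists. The functions $\mathcal Lh$ then form a subspace of the continuous functions on the unit sphere of $H_0$ that misses the open cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, there is a probability measure $\zeta$ on the sphere with $\zeta(\mathcal Lh)=0$ for all admissible $h$. Let $\mathcal K$ be the closed cone $\{ry:r\ge0,\ y\in\operatorname{supp}\zeta\}$.

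If $\phi\in C_c^2(H_0\setminus\{0\})$ satisfies (2), then $h(y)=\int_0^\infty r^{-3}\phi(ry)\,dr$ is admissible, and $\mathcal Lh(y)=\int_0^\infty(\mathcal L\phi)(ry)\,dr/r$. By continuity, we obtain the following.

(∗) *No such $\phi$ has $\mathcal L\phi\ge0$ on $\mathcal K\setminus\{0\}$ with strict inequality at some point of this set.*

We use the $C^2$ bump functions $\beta_{z,r}(y)=(r^2-|y-z|^2)_+^3$. If $z\ne0$ and $r$ is small, the support avoids the origin and meets only those hyperplanes $\{g_e=0\}$ that contain $z$. By radial symmetry, $\beta_{z,r}$ then satisfies (2).

*Step 1: $J_e\mathcal K\subset\mathcal K$ for every tie $e$.* Suppose that $y\in\mathcal K$ and $z=J_ey\notin\mathcal K$. For small $r$, the function $\phi=\beta_{z,r}$ vanishes near $\mathcal K$. Every term of $\mathcal L\phi$ is then nonnegative on $\mathcal K\setminus\{0\}$, and the term for $e$ is positive at $y$. This contradicts (∗).

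*Step 2: Some $z\in\mathcal K$ has zero gaps inside $S$ and nonzero gaps on all ties leaving $S$.* Let $P_S$ be the projection of $H_0$ onto $W_S^\perp$. Each $J_e$ multiplies the component along $v_e$ by a number in $[0,1)$ and fixes $v_e^\perp$. So the product of the $J_e$ over the ties inside $S$ fixes $W_S^\perp$ and has norm less than one on $W_S$. Its powers converge to $P_S$, and hence $P_S\mathcal K\subset\mathcal K$.

No $g_e$ vanishes on all of $\mathcal K$. Indeed, if one did, the identity

$$g_e(J_fy)=g_e(y)-\tfrac12g_f(y)\langle v_e,v_f\rangle$$

would show that $g_f$ also vanishes on $\mathcal K$ for every adjacent tie $f$. Connectivity would then give $\mathcal K=\{0\}$.

Fix a tie $e$ leaving $S$, and a point $y\in\mathcal K$ with $g_e(y)\ne0$. Put $\bar v=P_Sv_e$. If $S$ contains $m_S\ge2$ agents and the other end of $e$ lies in a group of size $m'$, then $0<|\bar v|^2=1/m_S+1/m'\le3/2$. Since

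$$g_e(P_SJ_ey)=g_e(P_Sy)-\tfrac12g_e(y)|\bar v|^2,$$

one of the points $P_Sy$ and $P_SJ_ey$ has a nonzero gap on $e$. Call it $z_0$, and define

$$z_{j+1}=P_SJ_ez_j=z_j-\tfrac12g_e(z_j)\bar v.$$

Each step multiplies $g_e$ by $1-|\bar v|^2/2\in(0,1)$. The $z_j$ are thus distinct points of $\mathcal K\cap W_S^\perp$ on a line with direction $\bar v$.

Up to sign, $\bar v$ is positive on $S$ and nonpositive outside $S$. So $g_f(\bar v)\ne0$ for every tie $f$ leaving $S$. Each such $g_f$ vanishes at no more than one $z_j$, and some $z_j$ therefore has the required property.

*Step 3: A contradiction at $z$.* Fix $r$ so small that the closed ball of radius $2r$ about $z$ avoids the origin and every hyperplane $\{g_e=0\}$ that does not contain $z$. For $0<s\le r$, put

$$\phi(y)=\beta(P_Sy)\,\psi(Q_S(y)),\qquad\beta=\beta_{z,r},\qquad\psi(q)=(s^2-q)_+^3.$$

This function is supported in that ball. A tie with $g_e(z)=0$ is either inside $S$ or disjoint from $S$, so $v_e$ lies in $W_S$ or in $W_S^\perp$. In both cases, (2) holds by radial symmetry.

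Let $\kappa=\lambda(S)-|S|+1>0$. We bound the terms of $\mathcal L\phi$, with constants that do not depend on $s$.

- Since $\psi$ is convex, the Laplacian along $W_S$ and the ties inside $S$ together contribute at least $(|S|-1-\lambda(S))\beta\psi'\ge3\kappa\phi/s^2$.
- The Laplacian along $W_S^\perp$ contributes at least $-C\phi$. Indeed, $\Delta\beta\ge0$ near the boundary of the support of $\beta$, and $\beta$ is bounded below on the rest of its support.
- A tie with $g_e(z)\ne0$ contributes at least $-b_e\phi/g_e^2\ge-C\phi$.
- For every remaining tie, $J_e$ preserves $Q_S$ and does not increase $|P_Sy-z|$. Its contribution is nonnegative.

Hence $\mathcal L\phi\ge(3\kappa/s^2-C)\phi\ge\phi$ for small $s$. Since $\phi\ge0$ and $\phi(z)>0$, this contradicts (∗). ∎
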